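# VELOCITY ADDITION CAN BE COMPOSITION: EXACTLY ADDITIVE FLOWS AND THE COST OF INVERTIBLE COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding the velocities of two standard flow-matching models does not sample the product of their targets, and Gaussian fusion of the two fields is approximate for general targets. We study what is possible when each flow may be built in any way from its own target. We first construct flows for which addition is exact. Every linear combination with positive total weight transports the Gaussian source to the corresponding product of powers, provided the densities are positive and continuous and the product satisfies mild tail bounds. These fields are smooth for $t<1$ and may be singular at $t=1$. We then determine the cost. For compactly supported $C^s$ perturbations of the Gaussian in a fixed dimension $d$, any stable invertible composition scheme of bounded width and logarithmic precision needs $\tilde\Omega(\varepsilon^{-2d/(4s+d)})$ steps to reach total variation error $\varepsilon$. This holds for every path, coupling and fusion rule, and for $s\ge2$ it holds on strongly log-concave factors. Plain velocity addition attains the bound up to logarithms, using suitable flows that share a random seed. By contrast, rejection sampling needs $O(\log(1/\varepsilon))$ density evaluations on the same class.

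## 1 INTRODUCTION

Given flows for $p^A$ and $p^B$, one would like a flow for $p^{\alpha\beta}\propto(p^A)^\alpha(p^B)^\beta$. Anonymous (2026) proves two results about this problem for rectified flows with independent couplings. The field $v^A+v^B$ misses the product even for Gaussians, where it multiplies the correct mean by $1+\pi/2$. A nonlinear fusion of the velocities and their Jacobians is exact for Gaussians and approximate in general. That paper leaves open other couplings and richer fusion rules.

Both results fix the way in which a target determines its field. Many fields transport the source to the same target, so two questions remain. Does addition fail for every choice of fields? How much can a fusion rule gain over addition once that choice is free? Our contributions are the following.

1. **Exactly additive flows (§3).** Addition fails for every reflection-symmetric construction (Prop. 1), but it can be made exact by giving up the symmetry (Thm. 1). One construction handles products, geometric means, guidance and negation, with any number of positive continuous factors. It requires a positive total weight and tail bounds on the composed density.
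2. **A lower bound for all fusion rules (§4).** On a $C^s$ class in dimension $d$, stable invertible composition at bounded width and logarithmic precision takes $\tilde\Omega(\varepsilon^{-2d/(4s+d)})$ steps (Thm. 2). Consequently, when $d>4s$, no uniformly regular ODE rule is exact on this class (Cor. 1).
3. **A matching construction (§5).** For suitable flows with a shared seed, the Euler scheme for $\alpha v^A+\beta v^B$ attains this rate (Thm. 3). In this model, nonlinear fusion can save at most logarithmic factors.

The constructions are existence results and do not come from the usual training loss. Their scope is discussed in §6. All proofs are in App. A.

## 2 RELATED WORK

**Composing diffusions and flows.** Du et al. (2023) and Bradley & Nakkiran (2024) show that linear combinations of noised scores miss the intended product. Remedies include Langevin correction (Du et al., 2023), particle reweighting (Skreta et al., 2025) and Gaussian posterior fusion (Linhart et al., 2026; Anonymous, 2026). Bradley et al. (2025) justify linear combinations for targets with a factorized structure. These works keep the standard noising path. We vary the fields and assume no factorization.

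**Ensemble control.** Li & Khaneja (2006) and Agrachev et al. (2016) use a common control to steer a parametrized family of systems approximately. Lemma 1 is a result of this type, and its use of fast oscillation comes from that literature. Here the parameter is the composed log-density, and we need an exact limit for all such parameters at once. Straight-line interpolation to a triangular map has been used for single targets by Marzouk et al. (2024).

**Normalizing constants and lower bounds.** An accurate invertible map gives an accurate estimate of a normalizing constant. This is the principle of targeted free energy perturbation (Jarzynski, 2002), which we use as a reduction. Ge et al. (2020) prove that estimating the constant of a well-conditioned log-concave density takes $\Omega(\varepsilon^{-2d/(d+4)})$ local queries in fixed dimension. We borrow their use of disjoint cells. Their argument needs each query to see one cell, whereas a velocity can depend on the whole target, so we use the Gap-Hamming theorem of Chakrabarti & Regev (2012) instead. Xun & Price (2026) bound the cost of sampling one model from approximate scores. Our bound concerns two models and needs no score error.

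**Tools for the upper bound.** We use the compute-and-uncompute device of reversible computation (Bennett, 1973) and Monte Carlo integration with an interpolant as control variate (see Novak, 1988). The denominator $4s+d$ is familiar from the estimation of quadratic functionals, beginning with Bickel & Ritov (1988).

## 3 EXACTLY ADDITIVE FLOWS

**Setup.** The source $q_0$ is the standard Gaussian density on $\mathbb R^d$. A *recipe* assigns to each target $p$ a field $v^p$, which depends on no other target. In this section, fields and their spatial derivatives are continuous on $[0,1)\times\mathbb R^d$, and the derivatives are bounded on compact time intervals. A field with flow $X_t$ *transports $q_0$ to $p$* if the density of $(X_t)_\#q_0$ converges to $p$ at every point as $t\to1$. By Scheffé's lemma, this implies convergence in total variation (TV).

**Proposition 1 (symmetry obstructs addition).** *Let $p^A,p^B$ be positive continuous densities with $Z=\int(p^A)^\alpha(p^B)^\beta<\infty$. Suppose $v^A,v^B$ are odd in $x$, and that $v^A$, $v^B$ and $\alpha v^A+\beta v^B$ transport $q_0$ to $p^A$, $p^B$ and $p^{\alpha\beta}$, respectively. Then $Z=q_0(0)^{\alpha+\beta-1}$. If $\alpha+\beta=1$ and $\alpha\beta\ne0$, this forces $p^A=p^B$.*

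A recipe that commutes with $x\mapsto-x$ gives odd fields for even targets. Changing the noise schedule or passing to optimal-transport couplings preserves this symmetry, so neither makes addition exact.

Call a density $\pi$ *admissible* if it is continuous and, for some $C>0$,
$$-C(1+|x|)^C\le\log\pi(x)\le C-|x|/C .$$
Every finite mixture of nondegenerate Gaussians is admissible.

**Theorem 1 (exact addition).** *For every $d$ there are a smooth field $w$ on $[0,1)\times\mathbb R^d$, points $y_j\in\mathbb R^d$, and smooth functions $c_j$ on $[0,1)$, finitely many of them nonzero on each compact interval, with the following property. For each positive continuous density $p$, set*
$$v^p(t,x)=w(t,x)+\Big(c_0(t)+\sum_{j\ge1}c_j(t)\log p(y_j)\Big)e_1. \tag{1}$$
*Let $p^1,\dots,p^K$ be positive continuous densities, and let $\alpha_1,\dots,\alpha_K$ be real weights with positive sum. Suppose $\prod_i(p^i)^{\alpha_i}$ is proportional to an admissible density $\pi$. Then $\sum_i\alpha_iv^{p^i}$ transports $q_0$ to $\pi$. Its flow converges locally uniformly to a homeomorphism $T$ with $T_\#q_0=\pi$.*

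The case $K=1$, $\alpha_1=1$ says that each admissible target is sampled exactly by its own field. The recipe does not depend on the other factors, their number, or the weights.

**How it works.** Put $f=\sum_i\alpha_i\log p^i$ and $\theta=(\sum_i\alpha_i,f(y_1),f(y_2),\dots)$. The combined equation is
$$\dot x=\theta_0\,w(t,x)+\langle c(t),\theta\rangle e_1. \tag{2}$$
The second term displaces the particle by a linear function of $\theta$. The common field $w$ acts at the displaced position, and the displacement is then undone. Repeating this cycle produces nonlinear functions of $\theta$.

To state this precisely, call a map or field *triangular* if its $i$th component depends only on $x_1,\dots,x_i$. Let $\mathcal T$ be the set of smooth triangular maps $S$ such that $\partial_iS_i>0$ and $x_i\mapsto S_i(x)$ is onto $\mathbb R$. It is a convex set and a group of diffeomorphisms.

**Lemma 1 (tracking).** *Let $S^\theta_\tau\in\mathcal T$ be jointly smooth in $\tau\in[0,1]$, $\theta\in(0,\infty)\times\mathbb R^r$ and $x$. Let $\mathcal K$ be a compact set of pairs $(\theta,x)$, and let $\eta>0$. There are a smooth triangular field $w$, bounded with bounded derivatives, and a smooth $c:[0,1]\to\mathbb R^{r+1}$, both vanishing near $\tau=0,1$, such that the solution of (2) with $X_0=S_0^\theta(x)$ satisfies*
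$$|X_\tau-S_\tau^\theta(x)|+\|D_xX_\tau-DS^\theta_\tau(x)\|\le\eta\qquad\text{on }[0,1]\times\mathcal K .$$

## 4 THE COST OF INVERTIBLE COMPOSITION

Theorem 1 uses infinitely many cycles as $t\to1$. We now count the steps needed for a given accuracy.

**Assumption 1 (target class).** Fix integers $d,s\ge1$ and nonzero weights $\alpha,\beta$ with $\lambda=\alpha+\beta>0$. Let $\mathcal F$ consist of the functions $f\in C^s(\mathbb R^d)$ supported in $[0,1]^d$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$. The factors are $p_f\propto q_0e^f$ and $p_g\propto q_0e^g$, with $f,g\in\mathcal F$.

Their composition is $\pi=\gamma/Z$, where
$$\gamma=q_0^\lambda e^{\alpha f+\beta g},\qquad Z=\int\gamma .$$
From here on, constants depend only on $d,s,\alpha,\beta$ unless stated otherwise, and
$$\kappa=\frac{2d}{4s+d}.$$

**The model.** A *composer* with $n$ steps and width $m\ge d$ consists of Borel maps $G_1,\dots,G_{2n}:\mathbb R^m\to\mathbb R^m$. The odd-numbered maps depend arbitrarily on $f$, and the even-numbered maps depend arbitrarily on $g$. All may depend measurably on a shared random seed $\omega$. From a source point $x$, set $z_0=(x,0)$ and $z_k=G_k(z_{k-1})$. The output $T(x)$ consists of the first $d$ coordinates of $z_{2n}$.

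The state can hold velocities, Jacobians, higher moments, likelihoods and solver memory. For example, the Euler scheme for the fused field of Anonymous (2026) has width $2d+d^2$.

One real number can encode a whole target, so precision must be counted. Write $\Psi_{k,l}=G_l\circ\dots\circ G_{k+1}$. For $b\ge1$, call $x$ *$b$-stable* if:

- $|z_k|\le2^b$ for all $k$;
- each $\Psi_{k,l}$ is $2^b$-Lipschitz on the ball $B(z_k,2^{-b})$;
- $T$ is $C^2$ on $B(x,2^{-b})$, with $\|D^2T\|\le2^b$ there.

The composer is *invertibly $\varepsilon$-accurate at precision $b$* if, for all $f,g\in\mathcal F$, there are open sets $U=U(\omega,f,g)$ of $b$-stable points, measurable in $\omega$, on which $T$ is injective, such that
$$\mathbb E_\omega\big[q_0(U^c)+\mathrm{TV}(T_\#q_0,\pi)\big]\le\varepsilon. \tag{3}$$
Precision $b=O(\log(1/\varepsilon))$ allows sizes and sensitivities polynomial in $1/\varepsilon$. The expectation in (3) is outside the TV distance, so the seed is drawn once, when the flows are built.

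**Lemma 2 (one trajectory estimates $Z$).** *On $U$, let $W(x)=\gamma(T(x))\,|\det DT(x)|/q_0(x)$. Then*
$$\int_U|W/Z-1|\,dq_0\le2\,\mathrm{TV}(T_\#q_0,\pi)+q_0(U^c).$$

**Theorem 2 (lower bound).** *Under Assumption 1 there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every composer that is invertibly $\varepsilon$-accurate at precision $b$ satisfies*
$$n\,m\,\big(b+\log(1/\varepsilon)\big)\ge c\,\varepsilon^{-\kappa}.$$
*For $s\ge2$, this holds even if accuracy is required only for factors with $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$.*

For the product, these log-concave instances pass the well-posedness certificate of Anonymous (2026, Prop. 1) everywhere.

The theorem has a consequence for ODEs that involves neither a solver nor a precision. Call a map $h(t,x)$, $t\in[0,1]$, *$L$-regular* if it is $C^2$ and
$$\|D_xh\|,\ \|D_x^2h\|\le L,\qquad |h|,\ |\partial_th|,\ \|\partial_tD_xh\|\le L(1+|x|).$$

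**Corollary 1 (no regular rule is exact).** *Under Assumption 1, let $d>4s$. For all $L$ and $l$ there is $\varepsilon_1>0$ with the following property. Assign to each $f\in\mathcal F$ any $L$-regular features $h^f:[0,1]\times\mathbb R^d\to\mathbb R^l$. Let $\Gamma:[0,1]\times\mathbb R^{d+2l}\to\mathbb R^d$ be any $L$-regular rule. Then, for some $f,g$, the time-one law of*
$$\dot x=\Gamma\big(t,x,h^f(t,x),h^g(t,x)\big),\qquad x(0)\sim q_0,$$
*is at TV distance at least $\varepsilon_1$ from $\pi$.*

Thus, for $d>4s$, the fields of Theorem 1 cannot be made uniformly regular up to $t=1$ on this class.

**Remark 1 (fresh noise).** Propose $y\sim\mathcal N(0,I/\lambda)$ and accept with probability $e^{\alpha f(y)+\beta g(y)-|\alpha|-|\beta|}$. Each trial succeeds with at least constant probability, so $O(\log(1/\varepsilon))$ evaluations of $f$ and $g$ give TV error $\varepsilon$. Sampling the composition is therefore exponentially cheaper than evaluating a stable invertible transport to it.

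## 5 ADDITION ATTAINS THE LOWER BOUND

**Theorem 3 (optimal additive flows).** *Under Assumption 1, for all small $\varepsilon$ there are an integer*
$$n\le C\varepsilon^{-\kappa}\log^4(1/\varepsilon)$$
*and a seeded recipe $f\mapsto v^f$, affine in $f$, Lipschitz in $x$ and piecewise continuous in $t\in[0,1]$, such that:*

*(i) the $n$-step Euler scheme for $v^f$ has expected TV error at most $\varepsilon$ from $p_f$;*

*(ii) the $n$-step Euler scheme for $\alpha v^f+\beta v^g$ is a composer of width $2d$ that is invertibly $\varepsilon$-accurate at precision $C\log(1/\varepsilon)$.*

*The same TV bounds hold for the exact solutions of the two ODEs.*

At width $2d$ and this precision, the optimal number of steps is therefore
$$\tilde\Theta\big(\varepsilon^{-2d/(4s+d)}\big).$$

**Where the exponent comes from.** Divide the cube into $N$ cells. On each cell, a polynomial describes the log-density up to $N^{-s/d}$. The first-order effect of the residual on $Z$ is linear, so added velocities can supply it exactly. The second-order effect has size $N^{-2s/d}$, and one random evaluation per cell estimates it to within $N^{-2s/d-1/2}$. Setting this equal to $\varepsilon$ gives $N=\varepsilon^{-\kappa}$. The proof carries out this computation in the position of the particle and then erases the intermediate results.

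## 6 LIMITATIONS

Both constructions use values of the target log-density and oscillate rapidly. We do not show that they can be learned from samples, or that standard rectified flows attain the optimal rate under some fusion rule. The recipe of Theorem 3, unlike that of Theorem 1, uses a shared seed and depends on $\varepsilon$, $s$ and the weights.

The rates concern TV distance in a fixed dimension, and the constants may grow quickly with $d$. The lower bound requires stability and injectivity outside a small set. It does not apply to samplers with fresh noise, including the Langevin sampler of Anonymous (2026).

## 7 CONCLUSION

Velocity addition fails for reflection-symmetric recipes, yet an asymmetric recipe makes it exact for every admissible composition of positive total weight. The obstruction that survives every change of recipe is that an invertible sampler reveals the overlap of the two targets. On the class of Assumption 1, the cost of estimating this overlap determines the cost of stable invertible composition, and addition attains it up to logarithms.

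## A PROOFS

### A.1 Proposition 1

An odd field fixes the origin, so its density $\rho_t$ satisfies
$$\log\frac{\rho_t(0)}{q_0(0)}=-\int_0^t\nabla\cdot v(\tau,0)\,d\tau .$$
The right side is linear in $v$. Letting $t\to1$ gives
$$\frac{p^{\alpha\beta}(0)}{q_0(0)}=\Big(\frac{p^A(0)}{q_0(0)}\Big)^\alpha\Big(\frac{p^B(0)}{q_0(0)}\Big)^\beta,$$
which is the stated identity. If $\alpha+\beta=1$, it says $\mathbb E_{p^B}[(p^A/p^B)^\alpha]=1$. For $\alpha\notin\{0,1\}$, the function $u^\alpha$ is strictly convex or strictly concave, so equality in Jensen's inequality forces $p^A=p^B$. □

### A.2 Lemma 1

*Step 1 (polynomial approximation).* The curve $S_\tau^\theta(x)$ solves $\dot y=\theta_0u(\tau,y,\theta)$, where
$$u=\theta_0^{-1}(\partial_\tau S^\theta_\tau)\circ(S_\tau^\theta)^{-1}$$
is smooth and triangular. Take a compact box in $(\tau,y,\theta)$ whose $y$-range contains in its interior all curves starting from $\mathcal K$. On this box, approximate each $u_i$ in $C^1$ by a polynomial $\bar u_i(\tau,y_1,\dots,y_i,\theta)$.

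Apply Grönwall's inequality to the equation and its variational equation. For a close enough approximation, the solutions for $\theta_0\bar u$ stay in the interior. They also differ from the original curves by at most $\eta/3$ in the norm of the lemma.

*Step 2 (polynomials are sums of translates).* Consider a monomial $\theta^\nu y^\mu$. Integrating in $y_1$ gives a polynomial $P$ with $\partial_1^{|\nu|}P=y^\mu$. Then
$$\theta^\nu y^\mu=\partial_\xi^\nu\,P\big(y+\langle\xi,\theta\rangle e_1\big)\Big|_{\xi=0}.$$
The expression being differentiated is a polynomial in $\xi$ of degree at most $\deg P$. By Lagrange interpolation, the derivative is a fixed linear combination of its values on a finite grid. This grid can lie in any neighborhood of $0$. Integration in $y_1$ preserves triangularity, so
$$\bar u(\tau,y,\theta)=\sum_{j=1}^{J}w_j\big(\tau,y+\langle\xi_j,\theta\rangle e_1\big)$$
with triangular polynomial fields $w_j$ and $|\langle\xi_j,\theta\rangle|\le\eta/3$ on $\mathcal K$.

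Multiply the $i$th component of each $w_j$ by a smooth compactly supported function of the first $i$ coordinates, equal to $1$ on a large box. The fields become bounded with bounded derivatives, and the identity still holds on the box of Step 1.

*Step 3 (averaging).* Choose smooth $1$-periodic functions $a_j$ with mean $1$ and disjoint supports. Choose a smooth $1$-periodic curve $\xi$ in the convex hull of $0,\xi_1,\dots,\xi_J$, equal to $\xi_j$ on the support of $a_j$. Let all of these vanish near the integers. For an integer $n$, set
$$w(\tau,x)=\sum_ja_j(n\tau)\,w_j(\tau,x),\qquad c(\tau)=\frac{d}{d\tau}\xi(n\tau).$$
Then $Y_\tau=X_\tau-\langle\xi(n\tau),\theta\rangle e_1$ satisfies
$$\dot Y=\theta_0\sum_ja_j(n\tau)\,w_j\big(\tau,Y+\langle\xi_j,\theta\rangle e_1\big).$$

We use the periodic averaging theorem (Sanders et al., 2007, Ch. 2). For a smooth equation periodic in $n\tau$, solutions converge on $[0,1]$ as $n\to\infty$ to those of the averaged equation. The convergence is uniform over compact sets of data whose averaged solutions stay in a compact set.

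Apply this to $(Y,D_xY)$, treating $\tau$ and $\theta$ as additional slow variables. The averaged field is $\theta_0\bar u$ on the box, so the error is at most $\eta/3$ for large $n$. Finally, $|X-Y|\le\eta/3$ and $D_xX=D_xY$. □

### A.3 Theorem 1

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Knothe–Rosenblatt map $T$ of a density $\pi$ is defined by
$$(T^{-1}y)_i=\Phi^{-1}\Big(\int_{-\infty}^{y_i}\pi(u\mid y_1,\dots,y_{i-1})\,du\Big).$$
Suppose the marginal density of the first $i$ coordinates is positive and continuous for each $i$. Then $T$ is a triangular homeomorphism with $T_\#q_0=\pi$, and at $y=T(x)$,
$$\partial_iT_i(x)=\frac{\varphi(x_i)}{\pi(y_i\mid y_1,\dots,y_{i-1})},\qquad\prod_i\partial_iT_i(x)=\frac{q_0(x)}{\pi(y)}. \tag{4}$$

*Step 1 (finite-dimensional targets).* Put $r_0=0$. For each $k\ge1$, choose finitely many sample points $y_j$ in the ball $|y|\le k$, indexed by $r_{k-1}<j\le r_k$. Choose them together with smooth functions $\psi_j\ge0$, supported within distance $1/k$ of $y_j$, whose sum $\chi_k$ is at most $1$ and equals $1$ on that ball. Define
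$$f_k^\theta(x)=\sum_{r_{k-1}<j\le r_k}\theta_j\psi_j(x)-(1-\chi_k(x))|x|^2 .$$
Let $T_k^\theta$ be the Knothe–Rosenblatt map of the density proportional to $e^{f_k^\theta}$. This function is smooth and equals $e^{-|x|^2}$ outside a fixed compact set. Hence $T_k^\theta\in\mathcal T$, and it is jointly smooth in $(\theta,x)$.

*Step 2 (the controls).* Let $t_k=1-2^{-k}$. Suppose $w$ and $c$ are defined up to time $t_{k-1}$, and let $V_{k-1}^\theta$ be the flow of (2) up to that time, with $V_0^\theta=\mathrm{id}$. It depends smoothly on $\theta_0,\dots,\theta_{r_{k-1}}$. It belongs to $\mathcal T$ because it is the flow of a bounded smooth triangular field.

Apply Lemma 1 to
$$S_\tau^\theta=(1-\tau)V^\theta_{k-1}+\tau T_k^\theta$$
with $\eta=1/k$ and
$$\mathcal K_k=\{1/k\le\theta_0\le k,\quad|\theta_j|\le2^k\ (1\le j\le r_k),\quad|x|\le k\}.$$
Rescale the resulting controls to $[t_{k-1},t_k]$. They vanish near the endpoints, so the pieces join smoothly. No target has been used in this construction.

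*Step 3 (convergence).* Fix the factors and weights, and define $f$ and $\theta$ as in (2). Since $f-\log\pi$ is constant, $f$ has polynomial growth. Hence $\theta$ meets the constraints of $\mathcal K_k$ for all large $k$.

We have $f_k^\theta\to f$ locally uniformly, and $f_k^\theta\le C'-|x|/C'$ for a constant $C'$ independent of $k$. By dominated convergence, the normalizing constants converge. For the same reason, the marginal densities converge locally uniformly to positive continuous limits, and the conditional distribution functions converge locally uniformly.

Thus $(T^\theta_k)^{-1}\to T^{-1}$ locally uniformly. Inverting one increasing coordinate at a time gives $T_k^\theta\to T$ locally uniformly. By (4), the diagonal derivatives also converge locally uniformly.

For large $k$, on any fixed ball, $V_{k-1}^\theta$ is within $1/(k-1)$ of $T_{k-1}^\theta$ in $C^1$. For $t\in[t_{k-1},t_k]$, the flow $X_t$ is therefore within $2/(k-1)$ in $C^1$ of a convex combination of $T^\theta_{k-1}$ and $T^\theta_k$. Consequently,
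$$X_t\to T,\qquad\det DX_t=\prod_i\partial_i(X_t)_i\to\frac{q_0}{\pi\circ T}$$
locally uniformly. As before, $X_t^{-1}\to T^{-1}$. The density $(q_0/\det DX_t)\circ X_t^{-1}$ therefore converges pointwise to $\pi$. □

### A.4 Lemma 2

Let $\mu=T_\#(q_0|_U)$. For a Borel set $E\subset U$, injectivity and the area formula give
$$\mu(T(E))=q_0(E),\qquad\pi(T(E))=\int_E(W/Z)\,dq_0 .$$
Apply this to $\{W>Z\}$ and to its complement in $U$. Their images are disjoint, so the integral in the lemma is at most the total mass of $|\mu-\pi|$. That mass is at most $q_0(U^c)+2\,\mathrm{TV}(T_\#q_0,\pi)$. □

### A.5 Theorem 2

We use the following form of Chakrabarti & Regev (2012, Thm. 2.6). Alice holds $a\in\{\pm1\}^N$ and Bob holds $a'\in\{\pm1\}^N$, with the promise that $|\langle a,a'\rangle|\ge2\sqrt N$. Every public-coin protocol that finds the sign of $\langle a,a'\rangle$ with probability at least $2/3$ communicates $\Omega(N)$ bits, whatever the number of rounds.

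*Step 1 (instances).* Fix a nonzero smooth $\phi\ge0$ supported in $(0,1)^d$, with all partial derivatives of order at most $s$ bounded by $1/(2d)$. For $N=M^d$ and $j\in\{0,\dots,M-1\}^d$, set
$$\phi_j(x)=M^{-s}\phi(Mx-j),\qquad I_j(\tau)=\int q_0^\lambda\sinh(|\alpha|\tau\phi_j)\sinh(|\beta|\tau\phi_j).$$
Since $\sinh u\ge u$ for $u\ge0$,
$$\Delta:=\min_jI_j(1)\ge c_1M^{-2s-d}.$$
By continuity, there are $\tau_j\in(0,1]$ with $I_j(\tau_j)=\Delta$. Define $f_a=\sum_ja_j\tau_j\phi_j$. The supports are disjoint, so $f_a\in\mathcal F$. For $s\ge2$ we also have $\|\nabla^2f_a\|\le1/2$, which gives the stated curvature bounds.

Take $f=f_a$ and $g=f_{a'}$. Expanding $e^{\pm u}=\cosh u\pm\sinh u$ on each cell gives
$$Z=Z_0+A(a)+A'(a')+\operatorname{sgn}(\alpha\beta)\,\Delta\,\langle a,a'\rangle. \tag{5}$$
Here $Z_0$ is independent of the inputs, and $Z$, $A$ and $A'$ are bounded by constants. Under the promise, the last term has absolute value at least $2c_1M^{-2s-d/2}$.

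*Step 2 (a good trajectory).* The players draw $\omega$ and $x\sim q_0$ with public coins. By (3), Lemma 2 and Markov's inequality, the following all hold with probability at least $0.8-\varepsilon\ge2/3$:
$$x\in U,\qquad|W(x)/Z-1|\le20\varepsilon,\qquad|x|^2\le10d .$$
We work on this event.

*Step 3 (simulation).* Let $h=\varepsilon2^{-(d+2)b}$ and $\rho=h^2/n$. The players simulate the composer from each of the points $x'=x,x+he_1,\dots,x+he_d$. The owner of $G_k$ sends
$$\tilde z_k=G_k(\tilde z_{k-1})+\delta_k,\qquad|\delta_k|\le\rho,$$
where $\delta_k$ is a rounding error and $\tilde z_0=(x',0)$. They abort if a state has norm greater than $2^b+1$. Each message takes $O(m(b+\log(nm/\varepsilon)))$ bits.

With $\Psi_{l,l}=\mathrm{id}$, we have the telescoping identity
$$\tilde z_l-\Psi_{0,l}(\tilde z_0)=\sum_{k=1}^l\big[\Psi_{k,l}(\tilde z_k)-\Psi_{k,l}(\tilde z_k-\delta_k)\big].$$
By induction on $l$, both $\tilde z_l$ and $\tilde z_l-\delta_l$ lie within $2^b(h+l\rho)<2^{-b}$ of $z_l$. Thus every Lipschitz bound is used within its ball, and no abort occurs. Each $T(x')$ is obtained to within $2n2^b\rho=2^{b+1}h^2$.

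Finite differences now give $DT(x)$ to within $O(2^bh)$. Alice also sends $A(a)$, and the value of $f_a$ at the computed endpoint, each to within $h$. The functions $q_0^\lambda$, $f$ and $g$ are bounded and Lipschitz, $\|DT(x)\|\le2^b$, and $1/q_0(x)$ is bounded. Bob can therefore compute $W(x)$ to within $O(2^{(d+1)b}h)=O(\varepsilon)$.

*Step 4 (conclusion).* Bob now knows the last term of (5) to within $C_1\varepsilon$, for a constant $C_1$ independent of $M$. Let $M$ be the largest integer with $c_1M^{-2s-d/2}\ge C_1\varepsilon$. Then he learns its sign, and $N\asymp\varepsilon^{-\kappa}$. The communication bound gives
$$nm\big(b+\log(nm/\varepsilon)\big)\ge c\,\varepsilon^{-\kappa}.$$
If $nm\ge\varepsilon^{-2}$, the theorem holds because $\kappa<2$. Otherwise $\log(nm/\varepsilon)\le3\log(1/\varepsilon)$, and it follows from the last display. □

### A.6 Corollary 1

Constants in this proof may also depend on $L$ and $l$. By the chain rule, the composed field $u$ is $C$-regular. Let $T$ be its time-one map and $T_n$ its $n$-step Euler map.

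The Euler scheme is a composer of width $d+l$. An odd step stores $h^f$, and the next even step updates $x$. For large $n$, each update is a diffeomorphism. The discrete Grönwall inequality bounds $\|D^2T_n\|$ and the Lipschitz constants of all $\Psi_{k,k'}$ by $C$, and the states by $C(1+|x|)$. Hence the points of $U=\{|x|<n\}$ are $O(\log n)$-stable, and $q_0(U^c)\le d/n^2$.

The Euler iterates $x_k$ are within $C(1+|x|)/n$ of the exact trajectory. Moreover,
$$\log\det DT_n=\frac1n\sum_{k<n}\nabla\cdot u(k/n,x_k)+O(1/n)=\log\det DT+O\Big(\frac{1+|x|}n\Big).$$
Since $|\nabla\log\gamma(y)|\le C(1+|y|)$, the weights of Lemma 2 for $T_n$ and $T$ satisfy
$$|\log W_n-\log W|\le C(1+|x|)^2/n .$$
For a diffeomorphism, the TV error equals $\mathbb E_{q_0}(1-W/Z)_+$. The function $r\mapsto(1-e^r)_+$ is $1$-Lipschitz, so the TV errors of $T_n$ and $T$ differ by at most $C/n$.

If $T$ had error below $1/n$ for all $f,g$, Theorem 2 would give $n\log n\ge cn^\kappa$. Since $d>4s$ means $\kappa>1$, this fails for some large $n$ that depends only on the constants. Take $\varepsilon_1=1/n$. □

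### A.7 Programs and the branching lemma

The *input* is a function $F\in(1+|\alpha|+|\beta|)\mathcal F$. Call a quantity *moderate* if it is at most $\varepsilon^{-C}$, uniformly over inputs and seeds.

A *move* is a continuous field $u^F(\tau,x)$, $\tau\in[0,1]$, affine in $F$, for which $|u^F(\tau,0)|$ and the spatial Lipschitz constant are moderate. A *program* is a sequence of moves, each run for unit time. Its *length* is the number of moves. For a given input, a program *realizes* a map $S$ on an interval or box $I$ if:

- the trajectory from each $x\in I$ ends at $S(x)$ and stays within a moderate radius;
- its velocity is constant during each move;
- the map from $I$ to the position after any number of moves is bi-Lipschitz with a moderate constant.

By the second condition, one Euler step per move is exact on $I$. We use four operations.

**Fixed maps.** Let $\psi:\mathbb R\to\mathbb R$ be increasing, with moderate bi-Lipschitz constant and moderate $|\psi(0)|$. The move defined by
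$$u\big(\tau,(1-\tau)x+\tau\psi(x)\big)=\psi(x)-x$$
realizes $\psi$ on any interval with moderate endpoints. In $\mathbb R^d$, such maps can be applied to all coordinates at once.

**Shifts.** If $\ell$ is an affine functional of moderate size, the constant field $\ell(F)$ realizes $x\mapsto x+\ell(F)$.

**Reversal.** Running the fields $-u^F(1-\tau,x)$ in reverse order realizes $S^{-1}$ on $S(I)$.

**Parallel execution.** Take programs indexed by integer vectors $k$ of moderate size. Let $R$ be a moderate bound such that the trajectories to be preserved stay in $[-R,R]^d$. Pad the programs with zero moves to a common length. Multiply their fields by a cutoff equal to $1$ on this cube and supported in $(-2R,2R)^d$. Translate the $k$th by $4Rk$, and add. The result runs the $k$th program around $4Rk$, and its length is the maximum of the lengths. The same operation applies in dimension one.

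These operations will be nested to a depth that depends only on $d$ and $s$. Long concatenations will involve either translations, or $O(\log(1/\varepsilon))$ maps with bounded bi-Lipschitz constants. All the required bounds therefore remain moderate.

A one-dimensional program *writes* $a$ if $|a|\le1/8$ and it realizes $x\mapsto x+a$ on $[-1,1]$.

**Lemma 3 (branching).** *Let $\zeta,\delta\in(0,1/8)$ have moderate reciprocals. Let $\mathcal G$ be the intersection of $[-1/4,1/4]$ with a translate of $\zeta\mathbb Z$. Let $P$ be a program of length $n_0$, and let $P_r$, $r\in\mathcal G$, have length at most $n_1$. There is a program of length at most $4n_0+n_1+6$ with the following property for every input. Suppose that $P$ writes $a$, that $|a-r|\le\zeta(1/2-2\delta)$, and that $P_r$ realizes $S$ on an interval $I$, with $I,S(I)\subset[-3,3]$. Then the new program realizes $S$ on $I$.*

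*Proof.* Starting from $y\in[-3,3]$, perform these operations.

1. Contract to $y'=\zeta\delta y/3$.
2. Run $P$. The position $a+y'$ is within $\zeta(1/2-\delta)$ of $r$.
3. Apply a fixed increasing piecewise linear map that equals $x\mapsto x+r'$ on $|x-r'|\le\zeta(1/2-\delta)$, for every $r'\in\mathcal G$. The position is now $a+r+y'$.
4. Run $P$ in reverse. Since $r+y'\in[-1,1]$, the position becomes $r+y'$.
5. Apply a fixed increasing piecewise linear map that sends $r'+\zeta\delta z/3$ to $4Rk(r')+z$, for all $r'\in\mathcal G$ and $|z|\le3$. Here $k(r')$ is the rank of $r'$ in $\mathcal G$, and $R\ge3$ is the radius for parallel execution of the $P_{r'}$.

This encoder has length $2n_0+3$ and realizes $y\mapsto4Rk(r)+y$ on $[-3,3]$. Run the programs $P_{r'}$ in parallel, reaching $4Rk(r)+S(y)$. Then reverse the encoder. □

We call this *branching on $a$*, and call $r$ the rounded value. Each quantity on which we branch has its own uniformly random grid translation, which is part of the seed. The margin condition on $|a-r|$ then fails with probability $4\delta$.

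### A.8 Writing an integral

Apply $\Phi$ coordinatewise and put
$$H(u)=F\big(\Phi^{-1}(u)/\sqrt\lambda\big),\qquad u\in(0,1)^d,$$
extended by zero to the boundary. This function is linear in $F$. Its $C^s$ norm is bounded by a constant, because $F$ is supported in $[0,1]^d$. For a box $Q\subset[0,1]^d$, let $Z_Q$ be the average of $e^H$ over $Q$.

Set $J=d\lceil\log_2(1/\varepsilon)\rceil$ and $\zeta=\varepsilon/J$. Let $M$ be the least integer with $M^{-2s-d/2}\sqrt J\le\zeta$, and set $N=M^d$ and $\delta=\varepsilon2^{-J}/N$. For small $\varepsilon$,
$$N=O(\varepsilon^{-\kappa}J^{3\kappa/2}),\qquad\zeta\le M^{-s}.$$
Fix a sufficiently small constant $c_0>0$.

**Lemma 4.** *For each box $Q$ there is a seeded program of length $O(N)$ with the following property. For every input, with probability $1-O(\varepsilon2^{-J})$, it writes $c_0\hat Z_Q$ with $|\hat Z_Q-Z_Q|=O(\zeta)$.*

*Proof.* Rescale $Q$ to the unit cube, which does not increase the derivative bounds. Divide it into $N$ cubes $E$ of side $1/M$. In each, take a regular tensor grid of $s^d$ nodes and an independent uniform point $\xi_E$.

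A single shift writes $c_0H$ at any specified point. Branch successively on its values at the nodes and at $\xi_E$, at a cost of $O(1)$ moves. The branch reached determines the values of $H$ at these points to within $O(\zeta)$.

Let $P_E$ interpolate the rounded node values, with degree at most $s-1$ in each variable. Interpolation is bounded in the supremum norm and reproduces Taylor polynomials of degree $s-1$. Hence
$$\sup_E|H-P_E|=O(M^{-s}+\zeta)=O(M^{-s}).$$
Let $\hat H_E$ be the rounded value of $H(\xi_E)$, and define
$$Y_E=\frac1{|E|}\int_Ee^{P_E}(1+H-P_E)+e^{\hat H_E}-e^{P_E(\xi_E)}\big(1+\hat H_E-P_E(\xi_E)\big).$$
Within a fixed branch, $P_E$ and $\hat H_E$ do not depend on the input, so $Y_E$ is a bounded affine functional of $F$. Let that branch shift by $c_0Y_E/N$. By Lemma 3, this shift is realized on $[-2,2]$.

Concatenate over all $E$. For small $c_0$, every partial sum of the shifts has absolute value at most $1/8$. The program therefore writes $c_0\hat Z_Q$, where $\hat Z_Q=N^{-1}\sum_EY_E$. Some margin condition fails with probability $O(N\delta)=O(\varepsilon2^{-J})$.

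It remains to bound the error, with rounded values defined as nearest grid points for every seed. Replacing $\hat H_E$ by $H(\xi_E)$ changes $Y_E$ by $O(\zeta)$. After this replacement, condition on the grid translations for the nodes. The $Y_E$ are then independent, and $Y_E$ has mean $|E|^{-1}\int_Ee^H$. Its random part is the value at $\xi_E$ of
$$e^H-e^{P_E}(1+H-P_E)=O(M^{-2s}).$$
By Hoeffding's inequality, the average has error $O(M^{-2s}\sqrt{J/N})=O(\zeta)$, except with probability $4^{-J}\le\varepsilon2^{-J}$. □

### A.9 Theorem 3

Let $\nu$ be the probability density proportional to $e^H$ on the unit cube.

*Step 1 (one split).* Bisect the cube through $J$ levels, cycling through the coordinates. The final boxes have sides at most $\varepsilon$. Let $Q$ be a box with lower half $Q^-$ and upper half $Q^+$.

Using Lemmas 3 and 4, branch on $c_0\hat Z_{Q^-}$ and $c_0\hat Z_{Q^+}$, obtaining rounded values $r^-$ and $r^+$. In that branch, put $\varrho=r^-/(r^-+r^+)$ and apply the piecewise linear map of $[0,1]$ that sends $0,\varrho,1$ to $0,\frac12,1$. Extend it by the identity outside $[0,1]$.

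The true values $c_0Z_{Q^\pm}$ have a positive constant lower bound. In branches where either rounded value is below half of that bound, use the identity instead. All these maps then have bounded bi-Lipschitz constants, and the splitting program has length $O(N)$.

There are $O(2^J)$ boxes. With probability $1-O(\varepsilon)$, all estimates and margin conditions therefore hold for the given input. Call such a seed *good*. For a good seed, $\varrho$ and $1-\varrho$ equal $\nu(Q^-\mid Q)$ and $\nu(Q^+\mid Q)$ up to factors $1+O(\zeta)$.

*Step 2 (the ideal map).* Let $S_j$ apply these splitting maps, rescaled, along the bisected coordinate of every box of level $j-1$. Put $S=S_J\circ\dots\circ S_1$.

By induction, $S_j\circ\dots\circ S_1$ sends the uniform law to a law that is uniform on each box of level $j$. The mass of each box is the product of the estimated conditional probabilities leading to it. Since $J\zeta=\varepsilon$ and $H$ is Lipschitz, the final density is within a factor $1+O(\varepsilon)$ of $\nu$. Hence
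$$T^*=\lambda^{-1/2}\,\Phi^{-1}\circ S\circ\Phi$$
sends $q_0$ to within TV distance $O(\varepsilon)$ of the density proportional to $q_0^\lambda e^F$.

*Step 3 (realizing the map).* Up to boundaries, the preimages under $S$ of the final boxes are boxes that partition the cube. On each of them, every partial composition $S_j\circ\dots\circ S_1$ is affine and diagonal, with image inside a box of level $j$. These preimages and all their images have sides at least $C^{-J}$.

Shrink each open preimage about its center by the factor $1-\varepsilon$, and call the union $V$. Define $V'\supset V$ in the same way with the factor $1-\varepsilon/2$. Then $V$ has volume at least $1-d\varepsilon$. At every level, the image of a point of $V'$ is at distance at least $\sigma=\varepsilon C^{-J}/4$ from the boundary of its box. The number $1/\sigma$ is moderate.

The boxes of level $j-1$ form a product grid. Choose a fixed coordinatewise increasing piecewise linear map that, at distance at least $\sigma$ from their boundaries, agrees with the affine map of the box indexed by $k$ onto $4Rk+[0,1]^d$. Apply this map, run the splitting programs in parallel along the bisected coordinate, and apply its inverse. This realizes $S_j$ on the image of each component of $V'$, using $O(N)$ moves.

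Concatenate the $J$ levels. Precede them by the fixed map $\Phi$ and follow them by $\lambda^{-1/2}\Phi^{-1}$. For these two moves, continue $\Phi$ along its tangent lines outside $\Phi^{-1}([\sigma,1-\sigma])$, so that its bi-Lipschitz constant is moderate. Denote the resulting program by $u^{\lambda,F}$. Since $\kappa<2$, its length is
$$O(JN)=O\big(\varepsilon^{-\kappa}\log^4(1/\varepsilon)\big).$$

For a good seed, the Euler scheme and the ODE both equal $T^*$ on $\Phi^{-1}(V')$, where $T^*$ is injective. Take $U=\Phi^{-1}(V)$ for good seeds and $U=\emptyset$ otherwise. The expectation in (3) is then $O(\varepsilon)$, for the target proportional to $q_0^\lambda e^F$.

*Step 4 (the recipe).* If $\lambda=1$, take $v^f=u^{1,f}$. Since the program is affine in its input, $\alpha v^f+\beta v^g=u^{1,\alpha f+\beta g}$.

If $\lambda\ne1$, write $u^{\lambda,F}=u^{\lambda,0}+\mathcal LF$ with $\mathcal L$ linear. Let $R$ bound the trajectories realized by both $u^{1,\cdot}$ and $u^{\lambda,\cdot}$, and set $D=4R/|\lambda-1|$. The first move of $v^f$ is the constant field $De_1$, and its last move is $-De_1$. In between, use cutoffs as in parallel execution to place
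$$u^{1,f}\ \text{ around }De_1,\qquad\lambda^{-1}u^{\lambda,0}+\mathcal Lf\ \text{ around }\lambda De_1 .$$
A single model shifts to the first location, runs $u^{1,f}$, and shifts back. The combination $\alpha v^f+\beta v^g$ shifts to the second location, runs $u^{\lambda,\alpha f+\beta g}$, and shifts back.

In either case, let $n$ be the total length and rescale time to $[0,1]$. Step 3 gives both TV bounds, up to a constant factor.

*Step 5 (stability).* Write the Euler step at time $t$ as the two maps
$$(x,y)\mapsto\big(x,\ \alpha v^f(t,x)/n\big),\qquad(x,y)\mapsto\big(x+y+\beta v^g(t,x)/n,\ 0\big).$$
This is a composer of width $2d$. Each map has a moderate Lipschitz constant, and the states reached from $U$ are moderate.

For $x\in U$, the ball $B(x,\sigma)$ lies in one component of $\Phi^{-1}(V')$. On this ball, the map $X_k$ to the $k$th Euler position is bi-Lipschitz with a moderate constant $\Lambda$. By invariance of domain, its image contains $B(X_k(x),\sigma/(2\Lambda))$. There the map from step $k$ to step $l$ equals $X_l\circ X_k^{-1}$, which is $\Lambda^2$-Lipschitz. Including a half-step at either end changes the radius and the constant by moderate factors.

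Finally, $S$ is affine on each component of $V'$, so $T^*$ has moderate second derivatives on $B(x,\sigma)$. Every point of $U$ is therefore $C\log(1/\varepsilon)$-stable. Replacing $\varepsilon$ by a small constant multiple completes the proof. □
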